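# The Rank of Approximate Solutions to Pauli Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how low the rank of an approximate solution to the semidefinite program of Quantum State Tomography can be when the measurements are Pauli matrices. Hazan's algorithm matches all Pauli expectations of an $n$-qubit state up to $\varepsilon$ with rank $O(n/\varepsilon^2)$. We prove that for $2^{-n/2}\le\varepsilon\le n^{-5/4}$ the optimal worst-case rank is $\Theta(n^{1/4}/\varepsilon)$. For every $0<\varepsilon\le 1$, rank $O(1/\varepsilon^2)$ suffices **regardless of the number of qubits**, while rank $\Omega(\varepsilon^{-6/5})$ is necessary once $n$ is large enough. If the solution must stay inside the range of the given state, the optimal worst-case rank is $\Theta(\min\{n^{1/4}/\varepsilon,\,1/\varepsilon^2\})$ for all $2^{-n/2}\le\varepsilon\le1$.

## 1 Introduction

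In this paper we ask how far the sparsity guarantee of Hazan [Haz08] can be improved in its main application, Quantum State Tomography (QST). Following Aaronson [Aar07], one looks for a positive semidefinite matrix of trace one that agrees with $m$ measured expectations up to $\varepsilon$. Hazan finds such a hypothesis with rank $O(\varepsilon^{-2}\log m)$. He gives two reasons for using his method here: a low-rank hypothesis is a simple one, and the running time is linear in the number of non-zero entries of the measurements. The standard sparse measurements are the Pauli matrices, which have one non-zero entry per row. For all $4^n$ of them, his rank bound is $O(n/\varepsilon^2)$.

We show that for $2^{-n/2}\le\varepsilon\le n^{-5/4}$ the correct answer is $\Theta(n^{1/4}/\varepsilon)$. The lower bound holds for every solution, however it is computed. Thus the rank $O(1/\varepsilon)$ that Hazan attains for one function of bounded curvature is out of reach for Pauli tomography. The matching upper bound applies to any $m$ Pauli matrices and any $0<\varepsilon\le1$, and gives rank $O((\log 2m)^{1/4}/\varepsilon)$. It is an existence statement, and we make no claim about its running time.

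Next, we show that the dependence on $n$ stops altogether once $n$ is large. One multiplication by a Gaussian matrix compresses any state to rank $O(1/\varepsilon^2)$ and, with constant probability, preserves all $4^n$ expectations up to $\varepsilon$. This step can be appended to Hazan's algorithm.

Finally, both upper bounds stay inside the range of the given state, so they respect a known symmetry sector exactly. Under this requirement the smaller of the two is optimal for all $2^{-n/2}\le\varepsilon\le1$. Without it a gap remains for $\varepsilon>n^{-5/4}$. In particular, we only place the worst rank over all $n$ between $\Omega(\varepsilon^{-6/5})$ and $O(\varepsilon^{-2})$.

### 1.1 Earlier bounds on the rank

A feasible program with $m$ constraints has an exact solution of rank $O(\sqrt m)$ [Bar95, Pat98]. Chen et al. [CJK+11] give a version of this for quantum marginals. Approximate solutions of rank $O(\varepsilon^{-2}\log m)$ come from Gaussian sampling [Bar02, SYZ08], from multiplicative weights [AHK05], and from [Haz08]. One can also keep the large eigenvalues and sample only the rest, as Hutch++ does for traces [MMMW21]. A union bound then gives $O(\sqrt{\log m}/\varepsilon)$, which we do not claim as new. For all Pauli matrices this is $O(\sqrt n/\varepsilon)$. Our upper bounds go below what the union bound provides.

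The lower bound $\Omega(1/\varepsilon)$ that Hazan quotes from Clarkson [Cla08] concerns a single smooth objective. Johnston and Li [JL25] study approximation by low-rank states in norms invariant under unitary similarity, and the Pauli norm is not of this kind. We know of no earlier rank bound for Pauli measurements that is independent of $n$, or that exceeds order $1/\varepsilon$ from below.

Both upper bounds use the identity behind Bell sampling [Mon17, HKP21, KGKB24], which expresses the fact that the matrices $P\otimes P$ commute. Obtaining a low-discrepancy point by projecting a Gaussian is an idea of Rothvoss [Rot17], applied to matrix bodies in [RR20]. The new step is to regularize the projection so that its dual weights are Lipschitz in the Gaussian. The Bell identity can then be combined with the Poincaré inequality, and this produces the fourth root.

## 2 Preliminaries

Let $\mathbb H_s$ be the real space of $s\times s$ Hermitian matrices, with $A\bullet B=\operatorname{Tr}(AB)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A *state* is a positive semidefinite (PSD) matrix of trace one. The letters $c,C$ denote positive absolute constants, and $\log$ is to base two.

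We use Pinsker's inequality and the Gaussian Poincaré inequality. The latter says that a $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$. We also need a standard estimate.

**Fact 1.** *Let $M=\sum_i\xi_iH_i$, where the $H_i$ are orthonormal in $\mathbb H_s$ and the $\xi_i$ are independent uniform signs or standard Gaussians. Then $\Pr[\|M\|>8\sqrt s]\le2e^{-3s}$ and $\mathbb E\|M\|\le7\sqrt s$.*

Indeed, $\|M\|\le2\max_v|v^*Mv|$ over a $\frac14$-net of at most $81^s$ unit vectors, and each $v^*Mv$ is subgaussian with variance proxy at most one.

**Pauli tomography.** Let $N=2^n$. Let $\mathcal Q=\mathcal Q_n$ be the set of $4^n$ tensor products of $n$ factors, each the identity or one of the three $2\times2$ Pauli matrices. For $S\subseteq\mathcal Q$ put
$$\|X\|_S=\max_{P\in S}|P\bullet X|.$$
A state $\sigma$ is an *$\varepsilon$-approximation* of a state $\rho$ if $\|\sigma-\rho\|_{\mathcal Q}\le\varepsilon$. This is program (2) of [Haz08] with measurements $E_P=(I+P)/2$, data $E_P\bullet\rho$ and tolerance $\varepsilon/2$.

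**Definition 1.** *$R(n,\varepsilon)$ is the least $k$ such that every $n$-qubit state $\rho$ has an $\varepsilon$-approximation $\sigma$ of rank at most $k$. $R_0(n,\varepsilon)$ is defined in the same way, with the extra requirement $\operatorname{range}\sigma\subseteq\operatorname{range}\rho$.*

Define the sign $\chi(P,Q)$ by $PQP=\chi(P,Q)Q$. Recall that $\frac1N\sum_{Q}QMQ=\operatorname{Tr}(M)I$ for every matrix $M$. Take $M=PX$, multiply on the left by $XP$ and on the right by $I$, and use $PQP=\chi(P,Q)Q$. Taking traces gives the Bell identity
$$(P\bullet X)^2=\frac1N\sum_{Q\in\mathcal Q}\chi(P,Q)\operatorname{Tr}(XQXQ)\qquad(X\in\mathbb H_N).\tag{1}$$
For $V\in\mathbb C^{N\times s}$ write $Q_V=V^*QV$. The same averaging formula and Parseval's identity give
$$\frac1N\sum_Q\|Q_V\|_F^2=\|V\|_F^4,\qquad \frac1N\sum_Q(\operatorname{Tr}Q_V)^2=\|VV^*\|_F^2\le\|V\|_F^4.\tag{2}$$
Finally, suppose that $I\in S$, that $\rho$ is a state, and that $X\ne0$ is PSD. Since $\|X/\operatorname{Tr}X-X\|_1=|1-\operatorname{Tr}X|\le\|X-\rho\|_S$, we have
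$$\|X/\operatorname{Tr}X-\rho\|_S\le2\|X-\rho\|_S.\tag{3}$$

## 3 Sparse approximations

The following procedure is ordinary Gaussian rank reduction. What is new is that its error does not depend on $n$.

---
**Algorithm 1** Sketch

1. Input: a state $\rho=VV^*$ with $V\in\mathbb C^{N\times s}$, and an integer $k\ge1$.
2. Draw independent standard complex Gaussian vectors $g_1,\dots,g_k\in\mathbb C^s$, with $\mathbb E\,g_ig_i^*=I$.
3. Let $X=\frac1k\sum_i(Vg_i)(Vg_i)^*$. Return $\sigma=X/\operatorname{Tr}X$ in factored form.

---

**Theorem 1.** *The output of Algorithm 1 has rank at most $k$, has range inside that of $\rho$, and satisfies*
$$\mathbb E\|\sigma-\rho\|_{\mathcal Q}^2\le 26/k.$$

*Proof.* Let $Z_i=g_ig_i^*-I$ and $Z=\sum_iZ_i$, so that $X-\rho=VZV^*/k$. By (1),
$$\|X-\rho\|_{\mathcal Q}^2\le\frac1{Nk^2}\sum_Q|\operatorname{Tr}(ZQ_VZQ_V)|.$$
Fix $B=Q_V$ and let $T_{ij}=\operatorname{Tr}(Z_iBZ_jB)$. We use that $\mathbb E(Z_i\bullet M)^2=\|M\|_F^2$ for Hermitian $M$. The diagonal terms are
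$$T_{ii}=(g_i^*Bg_i)^2-2g_i^*B^2g_i+\|B\|_F^2,$$
so $\mathbb E|T_{ii}|\le(\operatorname{Tr}B)^2+4\|B\|_F^2$.

For $i<j$ the variables $T_{ij}=T_{ji}$ are centered and pairwise uncorrelated. They satisfy $\mathbb ET_{ij}^2=\mathbb E\|BZ_jB\|_F^2=\|B\|_F^4$, because every entry of $Z_j$ in an eigenbasis of $B$ has mean square one. Hence $\mathbb E|\sum_{i\ne j}T_{ij}|\le\sqrt2\,k\|B\|_F^2$.

Summing over $Q$ by (2), with $\|V\|_F=1$, gives $\mathbb E\|X-\rho\|_{\mathcal Q}^2\le(5+\sqrt2)/k$. Now apply (3). ∎

### 3.1 The fourth-root bound

At higher accuracy the following theorem is stronger.

**Theorem 2.** *Let $S$ be a set of $m\ge1$ Pauli matrices, $\rho$ a state, and $k\ge1$ an integer. There is a state $\sigma$ of rank at most $k$, with range inside that of $\rho$, such that*
$$\|\sigma-\rho\|_S\le C(\ln2m)^{1/4}/k.$$

We may add $I$ to $S$, at the price of a constant factor. We first fix some notation.

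- $K=(1+2\sqrt{\ln2m})^{1/2}$, which is $O((\ln 2m)^{1/4})$.
- $U\in\mathbb C^{N\times s}$ is an arbitrary isometry. The matrices $B_1,\dots,B_{2m}$ are the $\pm U^*PU$ with $P\in S$, and $P_i$ is the Pauli matrix behind $B_i$.
- For a probability vector $p$ on $[2m]$, $B(p)=\sum_ip_iB_i$.
- $G$ is a standard Gaussian vector of the $s^2$-dimensional space $\mathbb H_s$.

The first lemma says that weights which vary slowly with $G$ cannot single out large values of $B_i\bullet G$.

**Lemma 1.** *Let $G\mapsto p(G)$ be a map from $\mathbb H_s$ to probability vectors, with $\sum_i|p_i(G)-p_i(G')|\le\kappa\|G-G'\|_F$ for all $G,G'$. Then*
$$\mathbb E\sum_ip_i(G)(B_i\bullet G)^2\le s+\sqrt2\,\kappa s^2.$$

*Proof.* Let $h_Q(G)=\operatorname{Tr}(GQ_UGQ_U)/N$ and $f_Q(G)=\sum_ip_i(G)\chi(P_i,Q)$. Apply (1) to $UGU^*$, and subtract from it its expectation. This gives
$$\sum_ip_i(G)\left[(B_i\bullet G)^2-\|B_i\|_F^2\right]=\sum_Qf_Q(G)\,\big(h_Q(G)-\mathbb Eh_Q\big).$$
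The expectation of the right side is $\sum_Q\operatorname{Cov}(f_Q,h_Q)$. Each $f_Q$ is $\kappa$-Lipschitz, so $\operatorname{Var}f_Q\le\kappa^2$.

If $Q_U$ has eigenvalues $\lambda_a$, then in its eigenbasis $Nh_Q=\sum_{a,b}\lambda_a\lambda_b|G_{ab}|^2$, which has variance $2\|Q_U\|_F^4$. By (2), the standard deviations of the $h_Q$ therefore sum to $\sqrt2\,s^2$. The lemma follows from Cauchy–Schwarz and $\|B_i\|_F^2\le s$. ∎

Next we find, in any subspace, a large direction that the measurements barely detect.

**Lemma 2.** *There is $Y\in\mathbb H_s$ with $\|Y\|\le1$, $\|UYU^*\|_S\le K$ and $\|Y\|_F\ge\sqrt s/30$.*

*Proof.* For $s=1$ take $Y=1$. Assume $s\ge2$. Let $\omega>0$ be the largest Frobenius norm in the body
$$\mathcal K=\{Y:\ \|Y\|\le1,\ B_i\bullet Y\le K\text{ for all }i\}.$$
The polar of $\mathcal K$ is the convex hull of the matrices $B_i/K$ and the trace-norm unit ball. It contains the Frobenius ball of radius $1/\omega$. Put
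$$a=\omega s/K,\qquad\mathcal N=\{M\in\mathbb H_s:\|M\|_1\le\omega s\}.$$
Both $\operatorname{conv}\{B_i\}$ and $\mathcal N$ contain $0$. Therefore
$$\{G:\|G\|_F\le s\}\subseteq a\operatorname{conv}\{B_i\}+\mathcal N.\tag{4}$$

Let $b=s^2/(8\ln2m)$, and let $p=p(G)$ be the probability vector minimizing
$$\tfrac12\operatorname{dist}_F\big(G-aB(p),\mathcal N\big)^2+b\sum_ip_i\ln p_i.\tag{5}$$
The first term is convex and continuously differentiable. So the minimizer is unique and has positive coordinates. Let $M$ be the Euclidean projection of $G-aB(p)$ onto $\mathcal N$, and write
$$G=aB(p)+M+W.\tag{6}$$

We first show that $p$ is Lipschitz. Stationarity in (5) says that $b\ln p_i-aB_i\bullet W$ does not depend on $i$. Consider a second point $G'$, with corresponding $p',M',W'$. The defining inequality of a projection gives $(M-M')\bullet(W-W')\ge0$. By Pinsker's inequality,
$$\begin{aligned}
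b\Big(\sum_i|p_i-p_i'|\Big)^2&\le b\sum_i(p_i-p_i')(\ln p_i-\ln p_i')\\
&=a\big(B(p)-B(p')\big)\bullet(W-W')\\
&\le(G-G')\bullet(W-W')-\|W-W'\|_F^2\ \le\ \tfrac14\|G-G'\|_F^2.
\end{aligned}$$
So Lemma 1 applies with $\kappa=1/(2\sqrt b)=\sqrt{2\ln2m}/s$, and its bound equals $sK^2$. By Jensen's inequality,
$$\mathbb E[B(p)\bullet G]\le K\sqrt s.$$

Next we bound $W$. By (4), some probability vector makes the distance in (5) at most $(\|G\|_F-s)_+$. Also $\sum_ip_i\ln p_i$ always lies in $[-\ln2m,0]$. Hence
$$\|W\|_F^2\le(\|G\|_F-s)_+^2+s^2/4.$$
Since $\mathbb E\|G\|_F\le s$ and $\operatorname{Var}\|G\|_F\le1$, we get $\mathbb E\|W\|_F^2\le1+s^2/4\le s^2/2$.

Now take the inner product of (6) with $G$, take expectations, and use Fact 1:
$$s^2\le aK\sqrt s+\omega s\,\mathbb E\|G\|+s^2/\sqrt2\le8\omega s^{3/2}+s^2/\sqrt2.$$
Thus $\omega\ge\sqrt s/30$. ∎

Such directions let us halve the rank. Let $C_1=2\cdot10^6$.

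**Lemma 3.** *Let $\rho$ be a state of rank at most $r$, where $r\ge2$. There is a state $\sigma$ of rank at most $r/2$, with range inside that of $\rho$, such that $\|\sigma-\rho\|_S\le2C_1K/r$.*

*Proof.* If $C_1K\ge r$, any rank-one state in the range of $\rho$ will do. Otherwise put $\lambda=C_1Kr^{-3/2}$. Let $X$ minimize
$$\lambda\operatorname{Tr}\sqrt X+\|X-\rho\|_S$$
over PSD matrices with range inside that of $\rho$. A minimizer exists because $I\in S$. Comparison with $\rho$ gives $\|X-\rho\|_S\le\lambda\sqrt r=C_1K/r<1$, so $0<\operatorname{Tr}X<2$. By (3) it remains to show that $\operatorname{rank}X\le r/2$.

Fewer than $r/4$ eigenvalues of $X$ exceed $8/r$. The other positive eigenvalues lie in the intervals $(\mu,2\mu]$, where $\mu=2^{-j}\cdot4/r$ and $j\ge0$. Suppose that one such interval contains $s\ge1$ eigenvalues. Let the columns of $U$ be their eigenvectors, put $D=U^*XU$, and take $Y$ from Lemma 2.

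The matrices $D\pm\mu Y$ have spectrum in $(0,3\mu]$. So both $X\pm\mu UYU^*$ are feasible, and passing to either raises $\|X-\rho\|_S$ by at most $\mu K$. The function $x\mapsto\sqrt x+x^2/(42\mu^{3/2})$ is concave on $[0,3\mu]$, and the trace of a concave function is concave. Therefore
$$\frac12\sum_\pm\operatorname{Tr}\sqrt{D\pm\mu Y}\le\operatorname{Tr}\sqrt D-\frac{\sqrt\mu\,\|Y\|_F^2}{42}\le\operatorname{Tr}\sqrt D-\frac{\sqrt\mu\,s}{37800}.$$
Minimality of $X$ forces $s\le37800\,K\sqrt\mu/\lambda$. The values $\sqrt\mu$ sum to at most $7/\sqrt r$. So all the intervals together contain at most $7\cdot37800\,r/C_1\le r/4$ eigenvalues. ∎

*Proof of Theorem 2.* We may assume $k<N$. Let $k'$ be the largest power of two not exceeding $k$. Apply Lemma 3 successively with $r=N,N/2,\dots,2k'$. The errors sum to at most $2C_1K/k'\le4C_1K/k$. ∎

## 4 States with no sparse approximation

In this section we construct the matching examples.

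**Theorem 3.** *For all $n\ge1$ and $2^{-n/2}\le\varepsilon\le1$,*
$$R(n,\varepsilon)\ge c\min\{n^{1/4}/\varepsilon,\ \varepsilon^{-6/5}\},\qquad R_0(n,\varepsilon)\ge c\min\{n^{1/4}/\varepsilon,\ \varepsilon^{-2}\}.$$

The idea is to record the outcome of a measurement on a $t$-dimensional register in unary, using about $t^2$ qubits. Every $\pm1$ function of the outcome is then a single Pauli matrix. The Pauli norm therefore sees total variation distance, which for mutually unbiased bases is of the order of the Frobenius distance on typical perturbations (compare [MWW09]). This gains a factor $\sqrt t\approx n^{1/4}$. The main difficulty is that an approximation may leave the encoded subspace. We control this with a two-step history state in the style of Kitaev [KSV02].

For $A=\sum_{P\in\mathcal Q}\alpha_PP$ write $|A|_\#=\sum_P|\alpha_P|$. This norm is multiplicative under tensor products, and $|A\bullet X|\le|A|_\#\|X\|_{\mathcal Q}$. On one qubit, each matrix unit has $|\cdot|_\#=1$, and so does $\operatorname{diag}(1,a)$ for $a\in[-1,1]$.

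**The encoding.** Let $d\ge1$ and $t\ge2$ be powers of two. Put $r=dt$ and $L=t(t+1)$, and assume $n'=n-\log r\ge L$. Split the qubits into three registers,
$$\mathbb C^N=\mathbb C^d\otimes\mathbb C^t\otimes(\mathbb C^2)^{\otimes n'}.$$
In the third register, $|0\rangle$ is the all-zero string and $|e_x\rangle$ has a single one in position $x$.

There are $t+1$ mutually unbiased bases of $\mathbb C^t$, each the common eigenbasis of $t-1$ commuting non-identity Pauli matrices [BBRV02]. Let $\Pi_1,\dots,\Pi_L$ be their rank-one projectors, listed basis by basis. Then $|\Pi_x|_\#=1$ and $\sum_x\Pi_x=(t+1)I$. Projectors from different bases have inner product $1/t$. Hence the matrices
$$F_j=(\Pi_{2j-1}-\Pi_{2j})/\sqrt2,\qquad1\le j\le L/2,$$
are traceless and orthonormal. Define three isometries from $\mathbb C^r$ to $\mathbb C^N$:
$$J_0=I\otimes I\otimes|0\rangle,\qquad J_1=\frac1{\sqrt{t+1}}\sum_{x=1}^LI\otimes\Pi_x\otimes|e_x\rangle,\qquad J=\frac{J_0+J_1}{\sqrt2}.$$
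Let $\Lambda$ be the projector onto the strings of weight at least two in the third register.

**Lemma 4.** *If $\tau\in\mathbb H_r$ is a state and $\sigma$ is an $\varepsilon$-approximation of $J\tau J^*$, then*
$$\Lambda\bullet\sigma\le8\varepsilon,\qquad\|\sigma-JJ^*\sigma JJ^*\|_1\le2\sqrt{3t^{3/2}\varepsilon}.$$

*Proof.* On the third register consider $\Omega=I-2\operatorname{diag}(1,\frac12)^{\otimes n'}+|0\rangle\langle0|$. It vanishes on strings of weight at most one, is at least $\frac12$ on the others, and has $|\Omega|_\#\le4$. This gives the first claim.

Let $H=J_0J_1^*+J_1J_0^*$. The ranges of $J_0$ and $J_1$ are orthogonal, so $J^*HJ=I$ and $H\preceq JJ^*$. Also $|H|_\#\le2L/\sqrt{t+1}\le3t^{3/2}$. Thus, for $\Pi=JJ^*$,
$$\Pi\bullet\sigma\ge H\bullet\sigma\ge1-3t^{3/2}\varepsilon.$$
Write $\sigma-\Pi\sigma\Pi=(I-\Pi)\sigma+\Pi\sigma(I-\Pi)$. By Cauchy–Schwarz, each term has trace norm at most $\sqrt{(I-\Pi)\bullet\sigma}$. (This is the gentle measurement lemma [Win99].) ∎

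**The hard states.** Index $\mathbb R^D$ by pairs $(P,j)$ with $P\in\mathcal Q_{\log d}$ and $j\le L/2$, so that $D=d^2L/2\ge r^2/2$. For $u\in\mathbb R^D$ put
$$M_j(u)=\sum_Pu_{P,j}P,\qquad M(u)=\frac1{\sqrt d}\sum_jM_j(u)\otimes F_j.$$
The map $M$ is a linear isometry into the traceless matrices of $\mathbb H_r$.

Call $z\in\{\pm1\}^D$ *good* if $\|M(z)\|\le8\sqrt r$ and, in case $d\ge t^2$, also $\|M_j(z)\|\le8d$ for all $j$. When $d\ge t^2$ there are at most $d$ values of $j$. By Fact 1, the fraction of sign vectors that are not good is at most $2e^{-3r}+2de^{-3d}<\frac12$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of the cube. So a greedy choice gives a set $\mathcal Z$ of good vectors, at pairwise Hamming distance at least $D/4$, with
$$|\mathcal Z|\ge\tfrac12e^{r^2/16}.\tag{7}$$
For $z\in\mathcal Z$ define the states
$$\tau_z=\frac Ir+\frac{M(z)}{8r^{3/2}},\qquad\rho_z=J\tau_zJ^*.$$
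Let $c_0=10^{-8}$.

**Lemma 5.** *Suppose $\varepsilon d\sqrt t\le c_0$, and let $\sigma_z$ be an $\varepsilon$-approximation of $\rho_z$ for each $z\in\mathcal Z$. Assume that either (i) $d\ge t^2$, or (ii) every $\sigma_z$ has range inside that of $J$. Then the matrices $X_z=J^*\sigma_zJ$ are at pairwise Frobenius distance at least $1/(24\sqrt r)$.*

*Proof.* Fix $z\ne z'$ and let $u=(z-z')/2$, so that $\|u\|_2^2\ge D/4\ge r^2/8$. Put $a_{P,2j-1}=u_{P,j}$ and $a_{P,2j}=-u_{P,j}$, and put $a_{P,x}=0$ for $x>L$. Consider the test matrix
$$A=\sum_{P\in\mathcal Q_{\log d}}P\otimes I\otimes\Big(\bigotimes_{x=1}^{n'}\operatorname{diag}(1,a_{P,x})-|0\rangle\langle0|\Big).$$
It satisfies $|A|_\#\le2d^2$. It is block diagonal over the strings of the third register, and $A=A_1+A_2$, where
$$A_1=\sum_jM_j(u)\otimes I\otimes\big(|e_{2j-1}\rangle\langle e_{2j-1}|-|e_{2j}\rangle\langle e_{2j}|\big),\qquad A_2=\Lambda A\Lambda.$$
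We have $\|A_2\|\le d^2$. In case (i), goodness of $z$ and $z'$ gives $\|A_1\|\le8d$. From the definition of $J$,
$$J^*AJ=J^*A_1J=\beta M(u),\qquad\beta=\frac{\sqrt d}{\sqrt2\,(t+1)}\ge\frac{\sqrt{2d}}{3t}.$$
Consequently, for $y\in\{z,z'\}$,
$$\beta M(u)\bullet(X_y-\tau_y)=A\bullet(\sigma_y-\rho_y)-A_2\bullet\sigma_y+A_1\bullet(JX_yJ^*-\sigma_y).$$
By Lemma 4, the first two terms total at most $10d^2\varepsilon$ in absolute value. The third vanishes in case (ii). In case (i) we have $\varepsilon t^{5/2}\le c_0$, so Lemma 4 bounds it by $16d\sqrt{3c_0/t}$. In both cases,
$$\beta\,|M(u)\bullet(X_y-\tau_y)|\le\frac d{\sqrt t}\big(10c_0+16\sqrt{3c_0}\big)\le\frac d{288\sqrt t}.$$
On the other hand, $M(u)\bullet(\tau_z-\tau_{z'})=\|u\|_2^2/(4r^{3/2})$. Dividing by $\|M(u)\|_F=\|u\|_2\ge r/\sqrt8$, we obtain
$$\|X_z-X_{z'}\|_F\ge\frac{\|u\|_2}{4r^{3/2}}-\frac{2d}{288\sqrt t\,\beta\|u\|_2}\ge\frac1{12\sqrt r}-\frac1{24\sqrt r}.\qquad∎$$

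There is no room for so many separated matrices of low rank.

**Lemma 6.** *Let $1\le k\le r$. A set of PSD matrices in $\mathbb H_r$, each of rank at most $k$ and trace at most one, at pairwise Frobenius distance at least $1/(24\sqrt r)$, has at most $2(Cr/k)^{rk}$ elements.*

*Proof.* Write each matrix as $VV^*$ with $V\in\mathbb C^{r\times k}$ and $\|V\|_F\le1$. Since $\|VV^*-V'V'^*\|_F\le2\|V-V'\|$, the factors are at pairwise operator distance at least $\delta=1/(48\sqrt r)$. The open operator-norm balls of radius $\delta/2$ around them are disjoint, and lie in the Frobenius ball of radius $2$.

A standard Gaussian $r\times k$ matrix has expected operator norm $O(\sqrt r)$ and expected Frobenius norm $\Omega(\sqrt{rk})$. Its Frobenius norm is independent of its direction. So a uniform point of the Frobenius unit ball has expected operator norm $O(1/\sqrt k)$. By Markov's inequality, each of our disjoint balls has at least half the volume of a Frobenius ball of radius $c\delta\sqrt k$. Comparing volumes in real dimension $2rk$ gives the bound. ∎

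*Proof of Theorem 3.* Under the hypotheses of Lemma 5, suppose that every $\sigma_z$ has rank at most $k\le r$. Then (7) and Lemma 6 give
$$r^2/16\le\ln4+rk\ln(Cr/k).$$
For $r\ge8$ this yields $(k/r)\ln(Cr/k)\ge1/32$, and hence $k\ge cr$. For $r<8$ the same conclusion is trivial.

It remains to choose $d$ and $t$. Let
$$\theta=\min\{\sqrt n/2,\ (c_0/\varepsilon)^{2/5}\}\ \text{ for }R,\qquad\theta=\min\{\sqrt n/2,\ (c_0/\varepsilon)^{2}\}\ \text{ for }R_0.$$
If $\theta<2$, then $n<16$ or $\varepsilon>c_0/6$. Either way $\varepsilon$ is bounded below by an absolute constant, and the theorem is trivial.

Otherwise let $t$ be the largest power of two at most $\theta$, and $d$ the largest power of two at most $c_0/(\varepsilon\sqrt t)$. The registers fit, because $\log d\le n/2$ and $\log t+t(t+1)\le2t^2\le n/2$. For $R$ we have $d\ge t^2$, which is case (i). For $R_0$ we have $d\ge1$, and case (ii) holds because $\operatorname{range}\rho_z\subseteq\operatorname{range}J$. In both cases the required rank is at least
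$$cr\ge c\,c_0\sqrt t/(2\varepsilon)=\Omega(\sqrt\theta/\varepsilon).\qquad∎$$

## 5 The rank of QST

Clearly $R\le R_0$, and $n^{1/4}/\varepsilon\le\varepsilon^{-6/5}$ exactly when $\varepsilon\le n^{-5/4}$. Theorem 1, Theorem 2 with $m=4^n$, and Theorem 3 therefore give the following.

**Corollary 1.** *For $2^{-n/2}\le\varepsilon\le1$,*
$$R_0(n,\varepsilon)=\Theta\big(\min\{n^{1/4}/\varepsilon,\ 1/\varepsilon^2\}\big).$$
*For $2^{-n/2}\le\varepsilon\le n^{-5/4}$,*
$$R(n,\varepsilon)=\Theta(n^{1/4}/\varepsilon).$$

Any method that starts from rank one and adds at most one to the rank per iteration, as Hazan's does, needs at least $R(n,\varepsilon)-1$ iterations on some instance of Pauli tomography. In the other direction, Theorem 1 and Markov's inequality remove the factor $\log m$ from the rank of his output.

**Corollary 2.** *Let $0<\varepsilon\le1$, and let a hypothesis state be given by an $N\times s$ factor. Using $O(Ns/\varepsilon^2)$ arithmetic operations, Algorithm 1 reduces its rank to at most $\lceil104/\varepsilon^2\rceil$. With probability at least $3/4$, no Pauli expectation changes by more than $\varepsilon$.*

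Finally, for $0<\varepsilon\le1$ our bounds give
$$c\,\varepsilon^{-6/5}\le\sup_nR(n,\varepsilon)\le\lceil26\,\varepsilon^{-2}\rceil.$$
We do not know the correct exponent here. The two lower bounds of Theorem 3 differ only through the cost $|H|_\#=O(t^{3/2})$ of confining a solution to the encoded subspace. A cheaper way to confine it would raise the exponent $6/5$.

## References

[Aar07] S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A*, 463, 2007.

[AHK05] S. Arora, E. Hazan, and S. Kale. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. In *FOCS*, 2005.

[Bar95] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13, 1995.

[Bar02] A. Barvinok. *A Course in Convexity*. AMS, 2002.

[BBRV02] S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan. A new proof for the existence of mutually unbiased bases. *Algorithmica*, 34, 2002.

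[CJK+11] J. Chen, Z. Ji, A. Klyachko, D. W. Kribs, and B. Zeng. Rank reduction for the local consistency problem. arXiv:1106.3235.

[Cla08] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. In *SODA*, 2008.

[Haz08] E. Hazan. Sparse approximate solutions to semidefinite programs. In *LATIN*, 2008.

[HKP21] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 126, 2021.

[JL25] N. Johnston and C.-K. Li. Approximating quantum states by states of low rank. arXiv:2510.08463.

[KGKB24] R. King, D. Gosset, R. Kothari, and R. Babbush. Triply efficient shadow tomography. arXiv:2404.19211.

[KSV02] A. Kitaev, A. Shen, and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[MMMW21] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

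[Mon17] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

[MWW09] W. Matthews, S. Wehner, and A. Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. *Commun. Math. Phys.*, 291, 2009.

[Pat98] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23, 1998.

[Rot17] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46, 2017.

[RR20] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

[SYZ08] A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 33, 2008.

[Win99] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Trans. Inform. Theory*, 45, 1999.
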